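\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{defn}{Definition}
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{propos}[defn]{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fW}{\mathbb{W}}
\newcommand{\hmu}{\hat{\mu}_n}
\newcommand{\hp}{\hat{p}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\smc}{\hat{s}^{\mathrm{mc}}_n}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\Pmc}{\mathsf{P}^{\mathrm{mc}}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
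\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\operatorname{KL}}

\title{A Short Proof of the Generalization Bound for Score-matching Diffusion Models on Intrinsically Low-dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models are expected to learn at a rate set by the intrinsic dimension of the data. Chakraborty, Berthet and Bartlett quantified this for a target $\mu$ with a finite $q$-th moment, stating a Wasserstein-$p$ error of $\widetilde{\cO}(n^{-1/d})$ for every $d$ above the $(p,q)$-Wasserstein dimension of $\mu$. We give a short, self-contained proof, for both the exact and the Monte Carlo score-matching objectives, with no logarithmic factor. The proof takes place in discrete time. The Gaussian log-Sobolev inequality controls each step of the sampler, and a lookup table approximates the score, so neither stochastic calculus nor a neural approximation theorem is needed. The statement as printed requires repair: we give counterexamples to its truncation level, to one exponent in its network size and, when $q<2p$, to its rate. We prove the repaired theorem for all $1\le p<q$. When $q\ge 2p$, and in particular when $p=1$, the original rate holds under the original assumptions on the data.
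\end{abstract}

\section{Introduction}
A diffusion model adds Gaussian noise to its training data, fits the score of the noisy data with a neural network, and uses the fitted score to turn noise into samples \citep{sohl,ho}. Its statistical theory began with smooth densities and smooth manifolds \citep{oko,tang}. \citet{cbb}, henceforth CBB, dispensed with such structure. Their main theorem assumes only a finite moment, and it bounds the Wasserstein-$p$ error of the trained and discretized model in terms of a variant of the Wasserstein dimension of \citet{weed}. A later paper treats flow matching for data in the unit cube and networks with bounded output \citep{cbbflow}.

The plan of CBB is to show that the model nearly reproduces the empirical measure, which in turn is close to the target. We keep this plan and simplify its execution. Their analysis of the sampler, in the line of \citet{chen} and \citet{chenleelu}, uses time reversal of diffusions, Girsanov's theorem, Orlicz-norm bounds on the Hessian of the log-density and a change of measure. Their empirical-measure bound builds nested partitions and a recursive coupling. Their network bounds import an approximation theorem and a covering-number estimate.

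For the sampler alone, shorter arguments are known. \citet{benton} and \citet{conforti} exploit the martingale structure of the score. The closest to ours is that of \citet{reeves}, who combine the discrete chain rule for relative entropy with the I-MMSE identity and summation by parts; see also \citet{aghapour}. These results take an $L_2$-accurate score as given. They do not say how to obtain one, and $L_2$ accuracy is an awkward goal for a Monte Carlo minimizer over networks with unbounded output.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Discretization.} The exact and the implemented reverse kernels have the same Gaussian factor. Their relative Fisher information is therefore a mean squared difference of scores. The log-Sobolev inequality bounds the error of one step by this quantity, and the bounds telescope (Lemma~\ref{lem:sampler}).
\item \textbf{Approximation.} A network of constant depth that rounds its input and looks up the score in a table already fits within the size that CBB derive (Lemma~\ref{lem:approx}).
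\item \textbf{Monte Carlo error.} The sampler only needs a truncated score error to be small. Hoeffding's inequality then suffices, with no change to the estimator (Lemma~\ref{lem:mc}).
\item \textbf{Generalization gap.} The triangle inequality along dyadic reweightings of $\mu$ replaces the recursive coupling (Theorem~\ref{thm:emp}).
\item \textbf{Corrections.} Three features of the printed theorem are false (Proposition~\ref{prop:lower}). Section~\ref{sec:main} lists the differences between that statement and ours.
\end{itemize}
Several of these devices have precedents, which are credited where they are used. Beyond elementary probability, the proof relies only on the textbook facts in Appendix~\ref{app:lit}.

\subsection{Organization}
Section~\ref{sec:background} defines the model, and Section~\ref{sec:dim} treats the intrinsic dimension. Section~\ref{sec:theory} states the main theorem and deduces it from the empirical-measure bound and four lemmas. Section~\ref{sec:conc} concludes, and the appendices contain the proofs of the ingredients.

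\section{Background}\label{sec:background}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm on $\Real^D$, $\gamma_D$ for the standard Gaussian law, and $\cM_q^q(\nu)=\int\|x\|^q\,d\nu$. If $X\sim\nu$, then $\cT_R(\nu)$ is the law of $X\one\{\|X\|_\infty\le R\}$. Relative entropy is denoted by $\kl$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is the squared Hellinger distance. Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $\cO$, may depend on $D,p,q,d,\mu$ and the noise schedule, but not on $n$ or the sample. The notation $\widetilde\cO$ also hides powers of $\log n$.

\begin{defn}[ReLU networks]\normalfont
A network of depth $\ell$ and widths $N_0,\dots,N_\ell$ is a composition of $\ell$ affine maps $\Real^{N_{i-1}}\to\Real^{N_i}$, with $u\mapsto u_+$ applied coordinatewise between them. The class $\mathcal{RN}(L,W,B)$ consists of the networks from $\Real^{D+1}$ to $\Real^D$ with $\ell\le L$, $\sum_iN_iN_{i-1}\le W$, and all weights and biases in $[-B,B]$.
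\end{defn}

The Wasserstein distance is $\fW_p(\nu,\nu')=\inf(\E\|X-X'\|^p)^{1/p}$, the infimum being over couplings. Leaving the common mass $\nu\wedge\nu'$ in place and coupling the rest arbitrarily gives the standard bound \citep[Theorem 6.15]{villani}
\begin{equation}\label{eq:tv1}
\fW_p^p(\nu,\nu')\le 2^{p-1}\int\|x\|^p\,d|\nu-\nu'|.
\end{equation}
If $\nu$ and $\nu'$ give equal mass to each cube of a grid of side $u$, the same coupling within each cube gives
\begin{equation}\label{eq:tv2}
\fW_p^p(\nu,\nu')\le(\sqrt D\,u)^p\,|\nu-\nu'|(\Real^D).
\end{equation}

\subsection{Score Matching Diffusion Models}
Let $\hmu$ be the empirical measure of the data $X_1,\dots,X_n$, and let $\E_n$ denote expectation given the data. Fix times $\delta_0=\tau_0<\dots<\tau_N=T$ and put $h_k=\tau_k-\tau_{k-1}$. We index everything by forward time, so the reverse time $t_i$ of CBB is $T-\tau_{N-i}$.

\paragraph{Forward Process}
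Given a noise schedule $\beta_t$, set
\[
\alpha_k=e^{-\int_0^{\tau_k}\beta_t\,dt},\qquad \sigma_k^2=1-\alpha_k^2,\qquad \lambda_k=\alpha_{k-1}/\alpha_k,\qquad v_k=\lambda_k^2-1 .
\]
The Ornstein--Uhlenbeck process started at $X\sim\hmu$ and observed at the times $\tau_k$ is the Markov chain
\begin{equation}\label{eq:forward}
U_0=\alpha_0X+\sigma_0G_0,\qquad \lambda_kU_k=U_{k-1}+\sqrt{v_k}\,G_k,
\end{equation}
with independent $G_k\sim\gamma_D$. Thus $U_k=\alpha_kX+\sigma_kZ_k$, where $Z_k\sim\gamma_D$ is independent of $X$. Let $\hP_k$ and $\hp_k$ be the law and the density of $U_k$ given the data. Differentiating the Gaussian mixture $\hp_k$ gives Tweedie's formula,
\begin{equation}\label{eq:tweedie}
S_k:=\nabla\log\hp_k(U_k)=-\E_n[Z_k\mid U_k]/\sigma_k .
\end{equation}

\paragraph{Reverse Process}
For a score model $s$, the exponential integrator draws independent $Y_N,G_1',\dots,G_N'\sim\gamma_D$ and computes
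\begin{equation}\label{eq:sampler}
Y_{k-1}=\lambda_kY_k+2(\lambda_k-1)\,s(Y_k,\tau_k)+\sqrt{v_k}\,G_k',\qquad k=N,\dots,1.
\end{equation}
We write $\hQ(s)$ for the law of $Y_0$. The generated distribution is $\cT_R(\hQ(s))$.

\paragraph{Score Matching}
Let $\cS=\mathcal{RN}(L,W,B)$. The estimator $\hat s_n$ minimizes over $\cS$ the loss
\[
\cL(s)=\sum_{k=1}^Nh_k\,\E_n\|s(U_k,\tau_k)-S_k\|^2 .
\]
For the Monte Carlo version, let $\sP_k$ denote integration over $(U_k,Z_k)$ given the data, and let $\Pmc_k$ denote the average over $m_k$ conditionally independent copies of this pair. Copies with different $k$ may be dependent. The estimator $\smc$ minimizes over $\cS$ the loss
\[
\sum_{k=1}^N\Pmc_k\ell_k(s),\qquad\text{where }\ \ell_k(s)=h_k\|s(U_k,\tau_k)+Z_k/\sigma_k\|^2 .
\]
Minimizers exist by compactness of the parameter sets, and any measurable choice is allowed.

\section{Intrinsic Data Dimension}\label{sec:dim}
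Let $\cN_u(\mu,\theta)$ be the least number of $\ell_\infty$-balls of radius $u$ that cover a set of $\mu$-mass at least $1-\theta$. For $1\le p<q$, put
\[
r_0=\frac{pq}{q-p},\qquad r=\max\{2p,r_0\}.
\]
Note that $r=2p$ exactly when $q\ge2p$.

\begin{defn}[$(p,q)$-Wasserstein dimension; CBB]\normalfont
\[
d^\star_{p,q}(\mu)=\inf\Big\{a>2p:\ \limsup_{u\downarrow0}\frac{\log\cN_u\big(\mu,u^{r_0a/(a-2p)}\big)}{\log(1/u)}\le a\Big\}.
\]
\end{defn}

This dimension enters the analysis only through the following bound, proved in Appendix~\ref{app:emp}.

\begin{theorem}\label{thm:emp}
If the data are i.i.d.\ from $\mu$, $\cM_q(\mu)<\infty$ and $d>d^\star_{p,q}(\mu)+r-2p$, then $\E\,\fW_p(\mu,\hmu)\lesssim n^{-1/d}$.
\end{theorem}

CBB state this without the term $r-2p$. That term vanishes for $q\ge2p$, and Proposition~\ref{prop:lower}(b) shows that it cannot be reduced otherwise.

\section{Theoretical Analyses}\label{sec:theory}
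\subsection{Assumptions}
The assumptions are those of CBB, except that we do not need the schedule to be differentiable.
\begin{ass}\label{a1}
The data are i.i.d.\ from $\mu$, and $\cM_q(\mu)<\infty$ for some $q>2$.
\end{ass}
\begin{ass}\label{a2}
The schedule is measurable, and $0<\underline\beta\le\beta_t\le\overline\beta<\infty$ for all $t$.
\end{ass}

\paragraph{Partition}
As in CBB, the steps are $h_k=\kappa(\tau_{k-1}\wedge1)$ for some $\kappa\in(0,1]$, and $T=\tau_N$.

\subsection{Main Result}\label{sec:main}
\begin{theorem}[Error rates for score-matching diffusion models]\label{thm:main}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $1\le p<q$, and let $d>d^\star_{p,q}(\mu)+r-2p$. Put $\epsilon=n^{-1/d}$ and $\M=1\vee\max_i\|X_i\|_\infty$. Choose
\begin{gather*}
\delta_0=\epsilon^2,\qquad \kappa\asymp\epsilon^{\,r+2/(q-p)},\qquad R\asymp\epsilon^{-p/(q-p)},\qquad e^{-2\underline\beta T}\lesssim\kappa,\qquad T\lesssim\log n,\\
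L\asymp\log(n\M),\qquad W\asymp\frac1\kappa\Big(\frac{\M}{\sqrt{\kappa\delta_0}}\Big)^{D}\log n\,\log(n\M),\qquad B\asymp\frac{\M}{\kappa^{1/2}\delta_0^{3/2}} .
\end{gather*}
Then
\[
\E\,\fW_p\big(\mu,\cT_R(\hQ(\hat s_n))\big)\lesssim n^{-1/d}.
\]
If $m_k\gtrsim(\sigma_k^4/h_k^2)\,\kappa^{-2}\,W\log^2(n\M)$ for every $k$, the same bound holds for $\smc$.
\end{theorem}

\paragraph{Comparison with the Printed Statement}
Suppose first that $q\ge2p$, which is automatic for $p=1$. The hypothesis on $d$ is then the original one, $d>d^\star_{p,q}(\mu)$. The choices of $\delta_0$, $L$ and $B$ are the printed ones, and the printed lower bound on $T$ implies ours. Moreover,
\[
\kappa\asymp n^{-\frac{2(1+p(q-p))}{d(q-p)}},\qquad W\asymp\M^Dn^{\frac{D+2+(Dp+D+2p)(q-p)}{d(q-p)}}(\log^2n+\log n\log\M).
\]
Our condition on $m_k$ follows from that of CBB, with this exponent for $W$ and the polynomial $\phi(\log n,\M)=\M^D(\log n+\M)^4$. The differences from the printed theorem are as follows.
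\begin{enumerate}
\item Where the statement and the proof in CBB disagree, we follow the proof. The exponent of $W$ above is the one obtained at the end of their approximation argument. Their statement drops the factor $q-p$ from its numerator, in $W$ and in $m_k$, and this makes it false (Proposition~\ref{prop:lower}(c)). The value of $\kappa$ above is also the one in their proof, whereas their statement divides its exponent by $p$. The bound $T\lesssim\log n$ is used in their proof and stated in their discussion. We make no claim for the other value of $\kappa$ or for larger $T$.
\item The printed truncation level is $R\asymp n^{1/(dp(q-p))}$. It agrees with ours for $p=1$. For $p>1$ it is too small, and our exponent is the least possible (Proposition~\ref{prop:lower}(a)).
\item For $q<2p$, no estimator attains the printed rate in general (Proposition~\ref{prop:lower}(b)). In this range Theorem~\ref{thm:main} raises the threshold for $d$ by $r-2p$ and adjusts $\kappa$, and with it $T,W,B$ and $m_k$.
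\end{enumerate}

\subsection{Proof of the Main Result}\label{sec:proof}
The lemmas below are stated under the hypotheses of Theorem~\ref{thm:main} and for large $n$. This suffices, because the error never exceeds $\cM_p(\mu)+\sqrt DR$. Since $\sigma_k^2\ge1-e^{-2\underline\beta\tau_k}\gtrsim\tau_k\wedge1$, and since $\tau_k$ grows by the factor $1+\kappa$ until it passes $1$ and by steps of $\kappa$ afterwards,
\begin{equation}\label{eq:grid}
\sigma_k^2\gtrsim\delta_0,\qquad h_k\lesssim\kappa\sigma_{k-1}^2\le\kappa\sigma_k^2,\qquad 0\le h_{k+1}-h_k\le\kappa h_k,\qquad N\kappa\lesssim\log n .
\end{equation}

\subsubsection{Error Decomposition}
The first lemma reduces the theorem to a Hellinger bound. It is proved in Appendix~\ref{app:oracle}.
\begin{lemma}\label{lem:oracle}
If a random law $Q$ with a density satisfies $\E H^2(\hP_0,Q)\lesssim\epsilon^r$, then $\E\,\fW_p(\mu,\cT_R(Q))\le\E\,\fW_p(\mu,\hmu)+C\epsilon$.
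\end{lemma}

\subsubsection{Discretization and Early Stopping Errors}
We measure the quality of a score model by the truncated loss
\[
\cE(s)=\sum_{k=1}^N\sP_k\Big[1\wedge h_k\|s(U_k,\tau_k)-S_k\|^2\Big]\le\cL(s).
\]
Appendix~\ref{app:sampler} shows that the sampler needs nothing more.
\begin{lemma}\label{lem:sampler}
For every measurable $s$, $\ H^2(\hP_0,\hQ(s))\lesssim\kappa\big(\log n+\cM_2^2(\hmu)\big)+\cE(s)$.
\end{lemma}

\subsubsection{Approximation and Monte Carlo Errors}
The last two lemmas, proved in Appendices~\ref{app:approx} and~\ref{app:mc}, control the truncated loss of the two estimators.
\begin{lemma}\label{lem:approx}
For every sample there is $s_0\in\cS$ with $\cL(s_0)\lesssim\kappa\log^5n$.
\end{lemma}
\begin{lemma}\label{lem:mc}
For this $s_0$, under the condition on $m_k$, $\ \E_n\,\cE(\smc)\le\cL(s_0)+C\kappa\log n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
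We have $\cE(\hat s_n)\le\cL(\hat s_n)\le\cL(s_0)$. By Lemmas~\ref{lem:approx} and~\ref{lem:mc}, either estimator $\hat s$ thus satisfies $\E\,\cE(\hat s)\lesssim\kappa\log^5n$. Since $\E\cM_2^2(\hmu)=\cM_2^2(\mu)<\infty$, Lemma~\ref{lem:sampler} gives $\E H^2(\hP_0,\hQ(\hat s))\lesssim\kappa\log^5n\lesssim\epsilon^r$. Lemma~\ref{lem:oracle} and Theorem~\ref{thm:emp} finish the proof.
\end{proof}

\subsection{Discussions on Lower Bounds}
The next result, proved in Appendix~\ref{app:lower}, justifies the repairs and plays no part in the upper bound. The heavy-tail obstruction in part (b) is familiar from \citet{fournier} and \citet{singh}. We exhibit it for one fixed measure, because the constants in the theorem may depend on $\mu$.

\begin{propos}\label{prop:lower}
In each of the following cases there is a measure $\mu$ with $\cM_q(\mu)<\infty$ and the stated properties.
\begin{enumerate}
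\item[(a)] Let $1\le p<q$. Then $d^\star_{p,q}(\mu)=2p$, and $\fW_p(\mu,\cT_R(\nu))\gtrsim R^{-(q-p)/p}(\log R)^{-2/p}$ for all $\nu$ and all $R\ge2$. At the printed $R$, this is of order $n^{-1/(dp^2)}(\log n)^{-2/p}$.
\item[(b)] Let $p<q<2p$, and fix any sequence of estimators $\tilde\mu_n$, which may use the law of $\|X_1\|$. Then $d^\star_{p,q}(\mu)=2p$, and $\E\,\fW_p(\mu,\tilde\mu_n)\gtrsim n^{-1/r}(\log n)^{-2/p}$ for infinitely many $n$.
\item[(c)] Let $p=1$, $q=31$, $D=3$ and $d>3$, and use the printed parameters with $T\asymp\log n$. Then $d^\star_{p,q}(\mu)\le3$, and $\inf_{s\in\cS}\fW_1(\mu,\cT_R(\hQ(s)))\gtrsim n^{-0.9/d}(\log n)^{-4}$ for all large $n$.
\end{enumerate}
\end{propos}

\section{Conclusions}\label{sec:conc}
Once its statement is repaired, the generalization bound of CBB has an elementary proof in discrete time. The intrinsic dimension is used only to compare $\hmu$ with $\mu$. The rest of the argument shows that the model reproduces $\hmu$, and the prescribed networks are large enough to do so by tabulating its score. Like the original, the result concerns exact minimizers, and it leaves open the behavior of gradient-based training and of much smaller networks.

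\appendix
\section*{Appendices}

\section{Generalization Error}\label{app:emp}
The multiscale method goes back to \citet{dudley}. The reweighted measures below appear in \citet{dereich}, and the range of scales is that of \citet{weed} and CBB.

\begin{proof}[Proof of Theorem~\ref{thm:emp}]
Put $\epsilon=n^{-1/d}$ and $b=d-r+2p$, so that $d^\star_{p,q}(\mu)<b\le d$. Some $a<b$ lies in the set defining $d^\star_{p,q}(\mu)$, and $a/(a-2p)>b/(b-2p)$. Hence $\cN_u(\mu,u^{r_0b/(b-2p)})\le u^{-b}$ for small $u$. Let $j_0\le j_1$ be the least integers with $2^{-j_0}\le\epsilon^{(b-2p)/b}$ and $2^{-j_1}\le\epsilon$. For large $n$ and $j_0\le j\le j_1$, there is then a union $A_j$ of at most $3^D2^{jb}$ dyadic cubes of side $2^{-j}$ with $\mu(A_j^c)\le\epsilon^{r_0}$.

On each dyadic cube $Q$ of side $2^{-j}$ with $\mu(Q)>0$, set $f_j=\hmu(Q)/\mu(Q)$. Almost surely, $\nu_j=f_j\mu$ gives every cube of that side the same mass as $\hmu$ does. By the binomial variance formula, $g_j=\E|f_j-1|$ is at most $2\wedge(n\mu(Q))^{-1/2}$ on $Q$. Therefore
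\begin{equation}\label{eq:g}
g_j\le2,\qquad\int_{A_j}g_j^2\,d\mu\lesssim2^{jb}/n .
\end{equation}
We show that each link of the chain $\mu,\nu_{j_0},\dots,\nu_{j_1},\hmu$ has $\E\,\fW_p^p\lesssim\epsilon^p$. For the last link this is immediate from \eqref{eq:tv2}.

For the middle links, \eqref{eq:g} and $1/n\le\epsilon^b$ give $\int g_j\,d\mu\lesssim\epsilon^{r_0}+(2^j\epsilon)^{b/2}\lesssim(2^j\epsilon)^p$, since $r_0>p$, $b>2p$ and $2^j\epsilon\le2$. By \eqref{eq:tv2},
\[
\E\,\fW_p^p(\nu_j,\nu_{j+1})\lesssim2^{-jp}\int(g_j+g_{j+1})\,d\mu\lesssim\epsilon^p .
\]

For the first link, write $g=g_{j_0}$ and $A=A_{j_0}$. As $r/p\ge2$, \eqref{eq:g} gives $\int_Ag^{r/p}\,d\mu\lesssim2^{j_0b}/n\lesssim\epsilon^r$. Apply \eqref{eq:tv1}, H\"older's inequality with the conjugate exponents $q/p$ and $r_0/p$, and $r_0\le r$:
\[
\E\,\fW_p^p(\mu,\nu_{j_0})\lesssim\int\|x\|^pg\,d\mu\lesssim\|g\|_{L_{r_0/p}(\mu)}\le2\mu(A^c)^{p/r_0}+\|g\one_A\|_{L_{r/p}(\mu)}\lesssim\epsilon^p .
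\]

There are $\cO(\log n)$ links, so the triangle and Jensen inequalities give $\E\,\fW_p(\mu,\hmu)\lesssim n^{-1/d}\log n$. Applying this with a slightly smaller $d$ removes the logarithm.
\end{proof}

\section{Proof of the Oracle Inequality}\label{app:oracle}
\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Consider the chain $\hmu,\hP_0,\cT_R(\hP_0),\cT_R(Q)$. It again suffices to show $\E\,\fW_p^p\lesssim\epsilon^p$ for each link. Unconditionally $X\sim\mu$, so $\E\|U_0\|^q\lesssim1$. Since $1-\alpha_0\le\sigma_0^2\lesssim\delta_0$, the first two links cost at most
\[
\E\|U_0-X\|^p\lesssim\delta_0^{p/2}=\epsilon^p\qquad\text{and}\qquad\E\|U_0\|^p\one\{\|U_0\|>R\}\lesssim R^{p-q}\asymp\epsilon^p .
\]
For the third, let $f$ and $g$ be the densities of $\hP_0$ and $Q$, and note that $|f-g|\le2\sqrt f\,|\sqrt f-\sqrt g|+(\sqrt f-\sqrt g)^2$. Atoms at the origin do not contribute to \eqref{eq:tv1}. By Cauchy--Schwarz, the cost is therefore at most a constant times
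\[
\E\int_{[-R,R]^D}\|x\|^p|f-g|\,dx\lesssim\Big(\epsilon^r\,\E\|U_0\|^{2p}\one\{\|U_0\|_\infty\le R\}\Big)^{1/2}+R^p\epsilon^r\lesssim R^{(p-q/2)_+}\epsilon^{r/2}+R^p\epsilon^r .
\]
If $q\ge2p$, then $r=2p$ and $R\lesssim1/\epsilon$. If $q<2p$, then $\epsilon^r\asymp R^{-q}$. In both cases each term is $\cO(\epsilon^p)$.
\end{proof}

\section{Discretization and Early Stopping Errors}\label{app:sampler}
The first step below modifies the sampler on a bad set, an idea used by \citet{lee}. The resulting inequality is a form of Hellinger subadditivity \citep{jayram,foster}, which we prove directly. The telescoping in the last step follows \citet{benton}, \citet{conforti} and \citet{reeves}.

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Fix the data. Let $\bP$ and $\bQ$ be the laws of the Markov chains $(U_N,\dots,U_0)$ and $(Y_N,\dots,Y_0)$. Let $\Delta_k(y)$ be the relative entropy of the law of $U_{k-1}$ given $U_k=y$ with respect to the law of $Y_{k-1}$ given $Y_k=y$.

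\emph{Reduction to single steps.} Let $\bQ'$ be the law of the chain that starts from $\gamma_D$ and uses the sampler's kernel where $\Delta_k\le1$ and the exact kernel elsewhere. The densities of $\bQ$ and $\bQ'$ agree outside the set $F$ of paths with some $\Delta_k(y_k)>1$. Hence $\bQ(F)=\bQ'(F)\le2\bP(F)+2H^2(\bP,\bQ')$, and
\[
H^2(\bP,\bQ)\le H^2(\bP,\bQ')+\bP(F)+\bQ(F)\le3\kl(\bP,\bQ')+3\bP(F).
\]
Data processing, the chain rule for $\kl(\bP,\bQ')$ and a union bound for $\bP(F)$ give
\begin{equation}\label{eq:chain}
H^2(\hP_0,\hQ(s))\le3\kl(\hP_N,\gamma_D)+3\sum_{k=1}^N\E_n[1\wedge\Delta_k(U_k)] .
\end{equation}
Since $\alpha_N^2\lesssim\kappa$, convexity gives $2\kl(\hP_N,\gamma_D)\le\alpha_N^2\cM_2^2(\hmu)-D\log(1-\alpha_N^2)\lesssim\kappa(1+\cM_2^2(\hmu))$.

\emph{One step.} Put $c_k=2(\lambda_k-1)/v_k=2/(1+\lambda_k)\le1$. By Bayes' rule applied to \eqref{eq:forward}, and by \eqref{eq:sampler}, the two kernels at $y$ have densities in $x$ proportional to
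\[
\hp_{k-1}(x)\,e^{-\|x-\lambda_ky\|^2/(2v_k)}\qquad\text{and}\qquad e^{c_k\langle s(y,\tau_k),x\rangle}\,e^{-\|x-\lambda_ky\|^2/(2v_k)} .
\]
The gradient of their log-ratio is $\nabla\log\hp_{k-1}(x)-c_ks(y,\tau_k)$. The second kernel is Gaussian with covariance $v_kI_D$, so the log-Sobolev inequality yields
\begin{align}
\Delta_k(U_k)&\le\tfrac12v_k\,\E_n\big[\|S_{k-1}-c_ks(U_k,\tau_k)\|^2\mid U_k\big]\nonumber\\
&\le v_k\,\E_n\big[\|S_{k-1}-c_kS_k\|^2\mid U_k\big]+v_k\|s(U_k,\tau_k)-S_k\|^2 .\label{eq:lsi}
\end{align}
As $v_k\lesssim h_k$, the last term contributes $\cO(\cE(s))$ to \eqref{eq:chain}.

\emph{Telescoping.} Differentiating $\hp_k(y)=\lambda_k^D\,\E_n\,\hp_{k-1}(\lambda_ky-\sqrt{v_k}G_k)$ gives $S_k=\lambda_k\E_n[S_{k-1}\mid U_k]$. Let $J_k=\E_n\|S_k\|^2$. By \eqref{eq:tweedie}, $J_k\le D/\sigma_k^2$, so \eqref{eq:grid} shows that $h_kJ_k$ and $h_1J_0$ are $\cO(\kappa)$. Because $c_k$ and $\lambda_k$ are $1+\cO(h_k)$,
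\[
\E_n\|S_{k-1}-c_kS_k\|^2=J_{k-1}-(2c_k/\lambda_k-c_k^2)J_k\le J_{k-1}-J_k+C\kappa .
\]
Summing by parts and using \eqref{eq:grid},
\[
\sum_{k=1}^Nh_k\,\E_n\|S_{k-1}-c_kS_k\|^2\le h_1J_0+\sum_{k=1}^{N-1}(h_{k+1}-h_k)J_k+C\kappa T\lesssim\kappa+N\kappa^2+\kappa T\lesssim\kappa\log n .
\]
This bounds the contribution of the first term of \eqref{eq:lsi} to \eqref{eq:chain}.
\end{proof}

\section{Approximation Error}\label{app:approx}
Rounding the input outside thin strips and then interpolating in one dimension is a device of \citet{shen}. Hessian bounds logarithmic in the number of mixture components are also known; see \citet{licaiwei}. We call a quantity \emph{moderate} if its absolute value is at most $(n\M)^C$.

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Put $\eta=\sqrt{\kappa\delta_0}\log n$ and $K=\lceil2\M/\sqrt{\kappa\delta_0}\rceil$. For large $n$, $\eta\le\sigma_k$ for all $k$.

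\emph{Rounding barely changes the score.} Let $z_i=(x-\alpha_kX_i)/\sigma_k$, and let $w_i\propto e^{-\|z_i\|^2/2}$ sum to one. Differentiation gives $\sigma_k^2\nabla^2\log\hp_k(x)=\operatorname{Cov}_w(z)-I_D$. For all $i$ and $j$ we have $\|z_i\|^2\le\|z_j\|^2+2\log(1/w_i)$, and the entropy of $w$ is at most $\log n$. Hence
\[
\sigma_k^2\|\nabla^2\log\hp_k(x)\|_{\mathrm{op}}\le1+\sum_iw_i\|z_i\|^2\le1+\min_j\|z_j\|^2+2\log n .
\]
On the segment from $U_k$ to its coordinatewise rounding $\bar U_k=\eta\lfloor U_k/\eta\rfloor$, we have $\min_j\|z_j\|\le\|Z_k\|+\sqrt D$. So, by \eqref{eq:grid},
\begin{equation}\label{eq:round}
\sum_kh_k\,\E_n\|\nabla\log\hp_k(\bar U_k)-S_k\|^2\lesssim\eta^2\log^2n\sum_k\frac{h_k}{\sigma_k^4}\lesssim\eta^2\log^2n\,\frac{N\kappa}{\delta_0}\lesssim\kappa\log^5n .
\end{equation}

\emph{The table.} For $\rho\in(0,1)$ define
\[
\psi(u)=\sum_{j=1-K}^{K}\frac{(u-j+\rho)_+-(u-j)_+}{\rho},\qquad a(x,t)=\frac{t_+}{T}+\sum_{l=1}^D(2K+1)^{l-1}\psi(x_l/\eta).
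\]
On $[-K,K]$, outside the intervals $(j-\rho,j)$, we have $\psi(u)=\lfloor u\rfloor+K$. By uniqueness of expansions in base $2K+1$, the addresses $a(\eta z,\tau_k)$, for $z\in\{-K,\dots,K\}^D$ and $1\le k\le N$, are at least $\kappa\delta_0/T$ apart. Let $g:\Real\to\Real^D$ take the value $\nabla\log\hp_k(\eta z)$ at each address, be affine between consecutive addresses, and be constant beyond the extreme ones. Set $s_0=g\circ a$. Then $\sup\|s_0\|\lesssim(K\eta+\M)/\delta_0$, a moderate bound that does not depend on $\rho$.

We have $s_0(U_k,\tau_k)=\nabla\log\hp_k(\bar U_k)$ unless some coordinate of $U_k/\eta$ leaves $[-K,K]$ or lies in one of the excluded intervals. The first event forces $\|Z_k\|_\infty>\M\log n\ge\log(n\M)$. For the second, each coordinate of $U_k/\eta$ has density at most $\eta/\sigma_k\le1$. The exceptional probability is thus at most $2De^{-\log^2(n\M)/2}+2DK\rho$. Both $\sup\|s_0\|$ and $\E_n\|S_k\|^4\lesssim\delta_0^{-2}$ are moderate. Taking $\rho=(n\M)^{-C}$ with $C$ large, Cauchy--Schwarz shows that the exceptional events contribute at most $\kappa$ to $\cL(s_0)$. With \eqref{eq:round}, this gives $\cL(s_0)\lesssim\kappa\log^5n$.

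\emph{Size.} The function $g$ is a constant plus a linear combination of one ReLU per address. Thus $s_0$ is a network with hidden widths $4DK+1$, $1$ and $N(2K+1)^D$. It has $\cO(NK^D)=\cO(W/\log n)$ weights, and all its parameters are bounded by a moderate $\Lambda\ge1$. Dividing the $i$-th weight matrix by $\Lambda$ and the $i$-th bias by $\Lambda^i$ gives a network for $s_0/\Lambda^4$ with parameters in $[-1,1]$. Since $B\ge(n\M)^c$, a bounded number of further layers $y\mapsto\theta y_+-\theta(-y)_+$, of width $2D$ and with $0<\theta\le B$, restores the factor $\Lambda^4$. Hence $s_0\in\cS$ for large $n$.
\end{proof}

\section{Monte Carlo Error}\label{app:mc}
Truncation is a standard tool in least-squares regression \citep{gyorfi}. Here it is applied only in the analysis.

\begin{proof}[Proof of Lemma~\ref{lem:mc}]
Fix the data. Write $\ell_k(s)=\|u_k+\xi_k\|^2$, where $u_k=\sqrt{h_k}(s(U_k,\tau_k)-S_k)$ and $\xi_k=\sqrt{h_k}(S_k+Z_k/\sigma_k)$. By \eqref{eq:tweedie} and \eqref{eq:grid}, $\E_n[\xi_k\mid U_k]=0$ and $\E_n\|\xi_k\|^4\lesssim\kappa^2$. In particular, $\sum_k\sP_k\ell_k(s)=\cL(s)+V$ with $V=\sum_k\E_n\|\xi_k\|^2$.

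Let $\bar u_k$ be the projection of $u_k$ onto the unit ball. Then
\[
\|\bar u_k+\xi_k\|^2\le(4\wedge\ell_k(s))+4\|\xi_k\|^4 .
\]
Indeed, if $\|\xi_k\|\le1$, projection does not increase the distance to $-\xi_k$, and otherwise the left side is at most $4\|\xi_k\|^2$. Integrating and summing, we get for every $s$
\[
\cE(s)+V\le\sum_k\sP_k(4\wedge\ell_k(s))+CN\kappa^2\le\sum_k\Pmc_k\ell_k(s)+\sum_k\Theta_k+CN\kappa^2,
\]
where $\Theta_k=\sup_{s\in\cS}(\sP_k-\Pmc_k)(4\wedge\ell_k(s))$. At $s=\smc$, the first sum on the right is at most its value at $s_0$, whose mean is $\cL(s_0)+V$. As $N\kappa\lesssim\log n$, it remains to prove $\E_n\Theta_k\lesssim\kappa^2$.

Round every parameter of $s\in\cS$ toward zero to a multiple of $\zeta$, obtaining $s'$. Every width is at most $W$, so induction over the layers gives
\begin{equation}\label{eq:lip}
1+\|s(z)\|_\infty\le(2BW)^L(1+\|z\|_\infty),\qquad\|s(z)-s'(z)\|_\infty\le\zeta L(2BW)^L(1+\|z\|_\infty).
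\end{equation}
Take $\zeta=(2BWn\M)^{-CL}$ with $C$ large. The map $x\mapsto4\wedge\|x\|^2$ is $4$-Lipschitz and $\E_n\|(U_k,\tau_k)\|_\infty\lesssim\M+T$, so restricting the supremum to rounded networks changes $\E_n\Theta_k$ by at most $\kappa^2$. There are at most $(W+1)^L$ architectures, each with at most $2W$ parameters. The logarithm of the number of rounded networks is therefore at most $L\log(W+1)+2W\log(1+2B/\zeta)\lesssim W\log^2(n\M)$. By \eqref{eq:grid}, the condition on $m_k$ implies $m_k\gtrsim\kappa^{-4}W\log^2(n\M)$. Hoeffding's maximal inequality now gives
\[
\E_n\Theta_k\lesssim\kappa^2+\sqrt{W\log^2(n\M)/m_k}\lesssim\kappa^2 .\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
All three examples have the form $\mu_\omega=\sum_iw_i\delta_{\omega_ix_i}$, with independent uniform signs $\omega_i$. The laws of $\|X_1\|$ and $\|X_1\|_\infty$, and hence the tuning rules, do not depend on $\omega$. We use the bound $\fW_p^p(\nu,\nu')\ge\int\operatorname{dist}(x,\operatorname{supp}\nu')^p\,d\nu(x)$.

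For (a) and (b), take $D=1$, $x_j=2^j$ and $w_j\propto j^{-2}2^{-jq}$ for $j\ge1$. The $q$-th moment is finite. Since $\cO(\log(1/\theta))$ atoms carry mass $1-\theta$, we have $d^\star_{p,q}(\mu_\omega)=2p$.

\textbf{Proof of part (a)}: Choose $j$ with $2R\le2^j<4R$. For any $\omega$, $\fW_p^p(\mu_\omega,\cT_R(\nu))\ge w_jR^p\gtrsim R^{p-q}/\log^2R$.

\textbf{Proof of part (b)}: Choose $j$ with $n^{1/q}\le2^j<2n^{1/q}$, and let $\omega'$ be $\omega$ with its $j$-th sign flipped. Then $\fW_p^p(\mu_\omega,\mu_{\omega'})\ge w_j2^{(j-1)p}\gtrsim n^{-p/r}/\log^2n$. For large $n$, the laws of the two samples have common mass $(1-w_j)^n\ge1/2$. By the triangle inequality, the risks of $\tilde\mu_n$ at $\mu_\omega$ and at $\mu_{\omega'}$ sum to at least $\frac12\fW_p(\mu_\omega,\mu_{\omega'})$. For each large $n$, the claimed bound therefore holds with probability at least $1/2$ over $\omega$. By the reverse Fatou lemma, some $\omega$ satisfies it for infinitely many $n$.

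\textbf{Proof of part (c)}: For each $j\ge1$, take a cubic grid of $8^j$ points with spacing $j^{-2}2^{-j}$, sharing equally a total mass proportional to $j^{-2}$. Place the grids in a row in $[1,\infty)^3$, with a gap $j^{-2}$ after the $j$-th. Their union is bounded, so $d^\star_{1,q}(\mu_\omega)\le3$ and $\M\lesssim1$. If $\omega$ and $\omega'$ differ on at least a quarter of the $j$-th grid, then $\fW_1(\mu_\omega,\mu_{\omega'})\ge3\theta_j$, where $\theta_j=cj^{-4}2^{-j}$. By Hoeffding's inequality, a fixed $\fW_1$-ball of radius $\theta_j$ thus contains $\mu_\omega$ with probability at most $\exp(-8^{j-1})$.

With $\epsilon=n^{-1/d}$, the printed parameters give $W=\widetilde\cO(\epsilon^{-13/30})$ and $N=\widetilde\cO(\epsilon^{-62/30})$. By \eqref{eq:sampler} and \eqref{eq:lip}, every $s\in\cS$ has $\E\|Y_k\|^2\le e^{\widetilde\cO(N)}$. For its rounding $s'$, the chain rule then gives $\kl(\hQ(s),\hQ(s'))\le\zeta^2e^{\widetilde\cO(N)}$. By Pinsker's inequality and \eqref{eq:tv1}, some $\zeta$ with $\log(1/\zeta)=\widetilde\cO(N)$ makes the two truncated laws $\epsilon$-close in $\fW_1$. Every possible output is therefore within $\epsilon$ of one of $\exp(\widetilde\cO(WN))=\exp(\widetilde\cO(\epsilon^{-2.5}))$ fixed measures.

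Choose $j$ with $2^{-j}\asymp\epsilon^{0.9}$, so that $8^j\asymp\epsilon^{-2.7}$. By a union bound and the Borel--Cantelli lemma, for almost every $\omega$ and all large $n$, every possible output is at distance at least $\theta_j-\epsilon\gtrsim\epsilon^{0.9}/\log^4n$ from $\mu_\omega$.
\end{proof}

\section{Supporting Results from the Literature}\label{app:lit}
\paragraph{Gaussian log-Sobolev inequality \citep{gross}}
If $Q$ is Gaussian with covariance $vI_D$ and $P$ has a smooth positive density, then $\kl(P,Q)\le\frac v2\int\|\nabla\log(dP/dQ)\|^2\,dP$.

\paragraph{Divergences \citep{polyanskiy}}
We have $H^2\le\kl$ and $2\operatorname{TV}^2\le\kl$. Both $H^2$ and $\kl$ are convex, and neither increases on passing to marginals. For the laws $\bP,\bQ$ of two Markov chains, $\kl(\bP,\bQ)$ equals the relative entropy of the initial laws plus the sum over steps of the $\bP$-expected relative entropies of the kernels.

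\paragraph{Hoeffding's inequality \citep{hoeffding}}
Let $P_m$ be the empirical measure of $m$ independent draws from $P$, and let $f$ take values in $[0,b]$. Then $\E e^{t(P-P_m)f}\le e^{t^2b^2/(8m)}$ for all real $t$. Consequently $\Pr((P-P_m)f\ge u)\le e^{-2mu^2/b^2}$ for $u>0$, and $\E\max_{f\in\mathcal F}(P-P_m)f\le b\sqrt{\log|\mathcal F|/(2m)}$ for every finite family $\mathcal F$ of such functions.

\begin{thebibliography}{99}\small
\bibitem[Aghapour and Bayraktar(2026)]{aghapour} Aghapour, A. and Bayraktar, E. (2026). When diffusion model can ignore dimension: An entropy-based theory. arXiv:2605.07969.
\bibitem[Benton et~al.(2024)]{benton} Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}.
\bibitem[Chakraborty et~al.(2026a)]{cbb} Chakraborty, S., Berthet, Q., and Bartlett, P.~L. (2026a). Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700.
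\bibitem[Chakraborty et~al.(2026b)]{cbbflow} Chakraborty, S., Berthet, Q., and Bartlett, P.~L. (2026b). Generalization bounds for flow-matching generative models for intrinsically low-dimensional data. arXiv:2610.02663.
\bibitem[Chen et~al.(2023a)]{chenleelu} Chen, H., Lee, H., and Lu, J. (2023a). Improved analysis of score-based generative modeling: User-friendly bounds under minimal smoothness assumptions. \emph{ICML}.
\bibitem[Chen et~al.(2023b)]{chen} Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A.~R. (2023b). Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions. \emph{ICLR}.
\bibitem[Conforti et~al.(2023)]{conforti} Conforti, G., Durmus, A., and Gentiloni Silveri, M. (2023). KL convergence guarantees for score diffusion models under minimal data assumptions. arXiv:2308.12240.
\bibitem[Dereich et~al.(2013)]{dereich} Dereich, S., Scheutzow, M., and Schottstedt, R. (2013). Constructive quantization: Approximation by empirical measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49.
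\bibitem[Dudley(1969)]{dudley} Dudley, R.~M. (1969). The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40.
\bibitem[Foster et~al.(2024)]{foster} Foster, D.~J., Han, Y., Qian, J., and Rakhlin, A. (2024). Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, Lemma D.2.
\bibitem[Fournier and Guillin(2015)]{fournier} Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162.
\bibitem[Gross(1975)]{gross} Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97.
\bibitem[Gy\"orfi et~al.(2002)]{gyorfi} Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem[Ho et~al.(2020)]{ho} Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. \emph{NeurIPS}.
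\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58.
\bibitem[Jayram(2009)]{jayram} Jayram, T.~S. (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. \emph{APPROX-RANDOM}.
\bibitem[Lee et~al.(2022)]{lee} Lee, H., Lu, J., and Tan, Y. (2022). Convergence for score-based generative modeling with polynomial complexity. \emph{NeurIPS}.
\bibitem[Li et~al.(2025)]{licaiwei} Li, G., Cai, C., and Wei, Y. (2025). Dimension-free convergence of diffusion models for approximate Gaussian mixtures. Preprint.
\bibitem[Oko et~al.(2023)]{oko} Oko, K., Akiyama, S., and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. \emph{ICML}.
\bibitem[Polyanskiy and Wu(2025)]{polyanskiy} Polyanskiy, Y. and Wu, Y. (2025). \emph{Information Theory: From Coding to Learning}. Cambridge University Press.
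\bibitem[Reeves and Pfister(2025)]{reeves} Reeves, G. and Pfister, H.~D. (2025). Information-theoretic proofs for diffusion sampling. arXiv:2502.02305.
\bibitem[Shen et~al.(2020)]{shen} Shen, Z., Yang, H., and Zhang, S. (2020). Deep network approximation characterized by number of neurons. \emph{Commun. Comput. Phys.}, 28.
\bibitem[Singh and P\'oczos(2018)]{singh} Singh, S. and P\'oczos, B. (2018). Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.
\bibitem[Sohl-Dickstein et~al.(2015)]{sohl} Sohl-Dickstein, J., Weiss, E., Maheswaranathan, N., and Ganguli, S. (2015). Deep unsupervised learning using nonequilibrium thermodynamics. \emph{ICML}.
\bibitem[Tang and Yang(2024)]{tang} Tang, R. and Yang, Y. (2024). Adaptivity of diffusion models to manifold structures. \emph{AISTATS}.
\bibitem[Villani(2009)]{villani} Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
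\bibitem[Weed and Bach(2019)]{weed} Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25.
\end{thebibliography}
\end{document}
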